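# Minimax two-sample tests for common principal axes of high-dimensional elliptical distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in a shape matrix may alter only the strengths of the principal components, or it may also rotate them. We determine, up to constants, how many observations are needed to tell these cases apart. Two $d$-dimensional elliptical samples of size $n$ are observed, with unknown locations and arbitrary radial laws. Their shape matrices have trace $d$ and eigenvalues bounded away from zero. Under the null the matrices share an eigenbasis. Under the alternative they are at trace-norm distance at least $\varepsilon d$ from every such pair. For small $\varepsilon$, the minimax sample size is of order $\sqrt d/\varepsilon^2+d^{3/4}/\varepsilon$. With a bounded number of pervasive factors and bounded remaining eigenvalues, it is of order $\sqrt d/\varepsilon^2$. Both rates are attained in polynomial time, without sparsity, radial moments or distinct eigenvalues. The upper bounds use a trace-norm stability theorem for almost commuting matrices with the optimal exponent.

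## 1 Introduction

### 1.1 Background and motivation

Fan, Li, Xia and Zheng (2024) proposed to diagnose a structural break by testing principal eigenvalues and eigenvectors separately. Xu, Wen and Feng (2026) carried this programme over to elliptical factor models, where moments need not exist. Both papers ask whether a break has moved the principal axes or has only redistributed variation among them.

Their tests answer this question for finitely many pervasive, well-separated components. In a large panel, a fixed share of the total variation lies in the other components. Their eigenvalues are crowded, and their eigenvectors generally cannot be estimated. Even in fixed dimension, near ties can invalidate tests built on estimated eigenvectors (Paindaveine, Remy and Verdebout, 2020). Wang, Yang and Han (2026) treat many weak spikes in elliptical data, but for one sample and a prescribed subspace or direction.

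The statement that no axis has moved is the common principal components hypothesis of Flury (1984). Hallin, Paindaveine and Verdebout (2010) test it for elliptical data in fixed dimension. In high dimension, Tsukuda and Matsuura (2021) obtain a Gaussian test from a limit theorem for products of four independent Wishart matrices. We know of no earlier result that identifies the smallest detectable distance from this hypothesis.

There are two obstacles. First, the null set consists of the commuting pairs, and it is highly singular. A pair at distance $\varepsilon$ from it may have a commutator of order $\varepsilon$ or of order $\varepsilon^2$. Second, noise from large eigenvalues enters every entry of a sample commutator and masks rotations among the small ones.

### 1.2 Our contributions

Throughout, the shape matrices have trace $d$ and eigenvalues bounded away from zero. Distance is measured by the trace norm divided by $d$.

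**(i) Minimax rates.** With no further restriction on the spectra, the minimax separation is of order $\min\{1,\ d^{1/4}n^{-1/2}+d^{3/4}n^{-1}\}$. With a bounded number of pervasive factors and a bounded remaining spectrum, it is of order $\min\{1,\ d^{1/4}n^{-1/2}\}$. In the second model, a rotation of constant size can therefore be detected from about $\sqrt d$ observations, far too few to estimate the matrices. The two-term rate resembles the one for comparing discrete distributions (Chan, Diakonikolas, Valiant and Valiant, 2014). Our second lower bound adapts the device from that literature of hiding light coordinates behind heavy ones.

**(ii) Almost commuting matrices.** Lin (1997) proved that almost commuting Hermitian contractions are close to commuting ones in operator norm. Kachkovskiy and Safarov (2016) obtained the optimal exponent $1/2$. For the normalized Frobenius norm, Filonov and Kachkovskiy (2010) obtained the exponent $1/4$ by cutting the spectrum. We iterate such cuts over all scales. This gives the exponent $1/2$ for real symmetric pairs in every normalized Schatten $p$-norm with $1\le p<2$, using only the trace norm of the commutator.

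**(iii) Optimal tests.** As in Tsukuda and Matsuura (2021), independent subsamples are multiplied to estimate a squared commutator. We add two steps. The spectrum is compressed by a cube-root-like transform that has an exactly unbiased estimator. The commutator is then weighted by an operator built from pilot estimates.

### 1.3 Organization and notation

Section 2 states the problem. Section 3 develops the estimators and matrix inequalities. Section 4 gives the tests and lower bounds, and Section 5 lists limitations. All proofs are in the Supplementary Material.

We write $\|A\|_p$ for the Schatten $p$-norm, $\|A\|_F=\|A\|_2$, and $\|A\|$ for the operator norm. Also $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\operatorname{ad}_AB=[A,B]=AB-BA$. Spectral projections are written as $\mathbb I(A>t)$. For a random matrix $G$, $\mathcal V(G)$ is the second-moment operator $H\mapsto\mathbb E\langle G,H\rangle G$, with Hilbert–Schmidt norm $\|\mathcal V(G)\|_{HS}$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $d$ or the particular matrices.

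## 2 Model and Testing Problem

### 2.1 Elliptical models

We observe two independent i.i.d. samples
$$x_i^{(r)}=\mu^{(r)}+\xi_i^{(r)}\Sigma_r^{1/2}s_i^{(r)},\qquad i\le n,\quad r=1,2.$$
Here $s_i^{(r)}$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $\xi_i^{(r)}>0$. The locations and radial laws are unknown and unrestricted.

Fix $c\in(0,1/4]$ and an integer $m\ge0$. We consider the classes
$$\mathcal S(c)=\{\Sigma:\operatorname{tr}\Sigma=d,\ \Sigma\succeq cI\},$$
$$\mathcal F(m,c)=\{\Sigma\in\mathcal S(c):\text{at most $m$ eigenvalues exceed $1/c$, and each of these is at least $cd$}\}.$$
The first allows any number of factors of any strength. For suitable $c$ and large $d$, the second contains the factor model of Xu, Wen and Feng (2026), and it also allows ties.

### 2.2 Two-sample hypothesis

For symmetric matrices put
$$D(A,B)=\min\{\|A-A'\|_1+\|B-B'\|_1:\ A',B'\text{ symmetric},\ [A',B']=0\},$$
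and let $\Delta=D(\Sigma_1,\Sigma_2)/d\in[0,4]$. Then $\Delta=0$ exactly when the shapes have a common orthonormal eigenbasis. We test
$$\mathbb H_0:\Delta=0\qquad\text{versus}\qquad\mathbb H_1(\varepsilon):\Delta\ge\varepsilon .$$

The *risk* of a test over a class $\mathcal C$ is its largest type I error plus its largest type II error. The suprema run over $\Sigma_1,\Sigma_2\in\mathcal C$ and over all locations and radial laws. An empty supremum is zero. Fix $\alpha\in(0,1)$. The *minimax separation* $\varepsilon^*(\mathcal C)$ is the infimum of those $\varepsilon$ for which some test has risk at most $\alpha$.

## 3 Shape Estimation and Almost Commuting Matrices

### 3.1 Spatial signs

We suppress the group index here. The difference of two observations is $\Sigma^{1/2}$ times an almost surely nonzero spherical vector. Its direction is therefore distributed as
$$y=\Sigma^{1/2}s/|\Sigma^{1/2}s| .$$
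From disjoint pairs we form three folds, numbered $0,1,2$, each with $N=\lfloor n/6\rfloor$ independent copies of $y$. Put $\rho=\Sigma/d$ and $S=\mathbb Eyy^\top$.

**Lemma 1.** *Let $d\ge3$ and $\Sigma\in\mathcal S(c)$. Then $S=f(\rho)$ for a function $f$, depending on $\Sigma$, with $f(0)=0$ and $c_0\le f'\le3/c$ on $[0,1]$. Here $c_0=\int_0^\infty e^{-t}(1+2t)^{-2}dt$. The sub-Gaussian norm of $v^\top y$ is $\lesssim(v^\top Sv)^{1/2}$ for every vector $v$. For every matrix $M$,*
$$\mathbb E(y^\top My)^2\lesssim\|S^{1/2}MS^{1/2}\|_F^2+(\operatorname{tr}\rho M)^2.\tag{1}$$

In particular, the two shapes commute if and only if their sign covariance matrices do.

### 3.2 Unbiased estimation of a compressed spectrum

Let $T\le\min(d,N)$ be a power of two and put $h=(T/N)^{1/2}$. Sums over $k$ in this construction run over $1,2,4,\dots,T$. Define
$$q_k(\lambda)=\frac1k\sum_{l=1}^k\{1-(1-\lambda)^l\},\qquad\varphi=\sum_k(T/k)^{1/3}q_k,\qquad A=\varphi(S).$$
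The function $\varphi$ behaves like $T\lambda$ below $1/T$ and like $(T\lambda)^{1/3}$ above it.

For a block of $k$ signs, put
$$\Pi_l=(I-y_1y_1^\top)\cdots(I-y_ly_l^\top),\qquad H_k=\frac1k\sum_{l=1}^k(I-\Pi_l).$$
These are the products of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Independence gives $\mathbb EH_k=q_k(S)$. Let $\bar H_k$ be the average over $\lfloor N/k\rfloor$ disjoint blocks of one fold. Let $\widehat A$ be the symmetric part of $\sum_k(T/k)^{1/3}\bar H_k$. Our pilot is $\varphi(\widehat S)$, where $\widehat S$ is the average of $yy^\top$ over a fold.

We measure a centered random matrix $W$ by $\nu(W)$. This is the infimum of the numbers $a$ for which some random matrix $G$ satisfies
$$\mathcal V(W)\preceq\mathcal V(G),\qquad\mathbb E\|G\|^2\le a^2,\qquad\|\mathcal V(G)\|_{HS}\le a^2 .$$

**Proposition 1 (Accuracy of the estimators).** *Let $d\ge3$, $\Sigma\in\mathcal S(c)$ and $\eta\in(0,1)$. There are $K$ and $\kappa\in(0,1]$, depending only on $c$ and $\eta$, such that the following hold when $T\le\kappa N$.*

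1. *$\mathbb E\widehat A=A$ and $\nu(\widehat A-A)\le Kh$.*
2. *$\|\varphi(\widehat S)-A\|\le Kh$ with probability at least $1-\eta$.*
3. *$\|A\|_3^3\le Kd$, and $\rho=\psi(A)/T$ for a Lipschitz function with $|\psi'(x)|\le K(1+|x|)^2$.*

### 3.3 From commutators to distances

**Theorem 1 (Almost commuting pairs).** *Let $1\le p<2$. For all real symmetric $d\times d$ matrices $A,B$, there are commuting real symmetric $A',B'$ with $\|A'\|\le\|A\|$, $\|B'\|\le\|B\|$ and*
$$\|A-A'\|_p+\|B-B'\|_p\le K_p\,d^{1/p-1/2}\,\|[A,B]\|_1^{1/2}.$$
*The constant $K_p$ depends only on $p$.*

Scaling a fixed noncommuting pair towards zero shows that the exponent $1/2$ cannot be increased. To undo the transform $\varphi$, we need a weighted version.

**Proposition 2 (Weighted stability).** *Let $A,B,\widetilde A$ be symmetric, each with $\|\cdot\|_3^3\le Kd$. Let $\psi_1,\psi_2$ be locally Lipschitz with $|\psi_r'(x)|\le K(1+|x|)^2$. Then, with constants depending only on $K$,*
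$$D(\psi_1(A),\psi_2(B))\lesssim d^{3/4}\|[A,B]\|_F^{1/2},\tag{2}$$
$$\|\psi_1(A)-\psi_1(\widetilde A)\|_1\lesssim d^{2/3}\|A-\widetilde A\|_F.\tag{3}$$

## 4 Two-Sample Tests

### 4.1 Testing without a factor structure

Given symmetric pilots $A_0,B_0$ and symmetric estimates $(\widehat A_i,\widehat B_i)$ for $i=1,2$, define
$$\mathcal K=(\operatorname{ad}_{A_0}^2+\operatorname{ad}_{B_0}^2+h^2)^{-1},\qquad Q=\big\langle[\widehat A_1,\widehat B_1],\,\mathcal K[\widehat A_2,\widehat B_2]\big\rangle.\tag{4}$$
The operator $\mathcal K$ is positive definite. For diagonal pilots, it divides entry $(i,j)$ by $(a_i-a_j)^2+(b_i-b_j)^2+h^2$. It thus gives most weight to nearly tied components, where a rotation produces only a small commutator.

**Proposition 3 (The weighted commutator).** *Let $A,B,A_0,B_0$ be fixed symmetric matrices with $\|A_0-A\|\le Kh$ and $\|B_0-B\|\le Kh$. Let the four estimates be independent and unbiased for $A$ and $B$, with errors satisfying $\nu\le Kh$. Put $F=\langle[A,B],\mathcal K[A,B]\rangle$. Then*
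$$\mathbb EQ=F,\qquad\operatorname{Var}Q\lesssim h^2F+h^4.$$
*Moreover, there are symmetric $X,Y$ with*
$$\|X\|_F^2+\|Y\|_F^2\le F,\qquad\|[A-X,B-Y]\|_F\lesssim h\sqrt F+F .$$
*The constants depend only on $K$.*

Take $T$ to be the largest power of two not exceeding $\min(d,\kappa N)$. Compute the pilots $A_0=\varphi(\widehat S_1)$ and $B_0=\varphi(\widehat S_2)$ from fold 0. Compute $\widehat A_i$ and $\widehat B_i$ from fold $i$ of the first and second group. Reject when $Q>\tau h^2$.

**Theorem 2 (General spectra).** *Let $d\ge16$. There are $\kappa,\tau,K$, depending only on $c$ and $\alpha$, such that this test has risk at most $\alpha$ over $\mathcal S(c)$ whenever*
$$\varepsilon\ge K\big(d^{1/4}n^{-1/2}+d^{3/4}n^{-1}\big).$$

Here and below, when $n$ is smaller than a suitable constant, the test never rejects. The alternative is then empty if $K$ is large.

### 4.2 Testing with pervasive factors

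Under $\mathcal F(m,c)$, the second term can be removed. If $n>d$, or if $d$ is below a suitable constant $d_0(m,c)$, that term is already dominated and we use the test above. Otherwise we proceed in two steps.

*Step 1.* From fold 0, compute
$$\widehat P_r=\mathbb I(\widehat S_r>c_0c/2),\qquad\widehat P=\mathbb I(\widehat P_1+\widehat P_2>1/2),\qquad q=\operatorname{rank}\widehat P .$$
Write $\widehat P^\perp=I-\widehat P$. Reject if $q>2m$, or if
$$\|[\widehat S_1,\widehat S_2]\|_F+\|\widehat P^\perp\widehat P_1\|_F+\|\widehat P^\perp\widehat P_2\|_F>\tau_1N^{-1/2}.$$

*Step 2.* Split folds 1 and 2 into sets of $q+1$ signs. The span of each set meets $\ker\widehat P$ in a line almost surely. Let $y^\circ$ be a unit vector on that line. Estimate each matrix by the fold average of $(d-q)y^\circ y^{\circ\top}$. Compute (4) with $A_0=B_0=0$ and $h^2=d/N$, and reject if $Q>\tau h^2$.

Taking these intersections regresses out the factors exactly, although the radial variables are unknown.

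**Theorem 3 (Factor models).** *Let $d\ge16$. For tuning constants and a constant $K$ depending only on $m,c,\alpha$, this test has risk at most $\alpha$ over $\mathcal F(m,c)$ whenever $\varepsilon\ge Kd^{1/4}n^{-1/2}$.*

Both tests use only matrix products, eigendecompositions and linear systems with at most $d^2$ unknowns.

### 4.3 Optimality

**Theorem 4 (Minimax separation).** *For all $d\ge16$ and $n\ge1$,*
$$\varepsilon^*(\mathcal S(c))\asymp\min\Big\{1,\ \frac{d^{1/4}}{\sqrt n}+\frac{d^{3/4}}n\Big\},\qquad\varepsilon^*(\mathcal F(m,c))\asymp\min\Big\{1,\ \frac{d^{1/4}}{\sqrt n}\Big\}.$$
*The constants depend only on $c$ and $\alpha$, and also on $m$ in the second statement. The lower bounds hold already for centered Gaussian data.*

Unknown locations and heavy tails therefore cost at most a constant factor. The two rates differ only when $n$ is small relative to $d$. The hard instances for the term $d^{3/4}/n$ have about $n$ factors, each of strength about $d/n$.

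## 5 Concluding Remarks

We have determined the cost of separating a change in orientation from a change in strength, for all principal components at once.

The results concern rates. Our critical values come from Chebyshev's inequality, and we give neither a limiting null distribution nor a numerical study. The proof of Theorem 1 does not reach $p=2$, so we do not obtain the sharp rate in Frobenius distance. It is also specific to two matrices: with three, a cut along one can enlarge the commutator of the other two. Finally, we do not determine the rate for an intermediate, growing number of factors.

---

# Supplementary Material

## A Proofs

We use the following known results.

**(F1)** For $1<p<\infty$, Lipschitz $g$ and symmetric $A,B$, we have $\|g(A)-g(B)\|_p\le K_p\operatorname{Lip}(g)\|A-B\|_p$ (Potapov and Sukochev, 2011). Expanding in an eigenbasis of $A$ also gives $\|[g(A),B]\|_F\le\operatorname{Lip}(g)\|[A,B]\|_F$.

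**(F2)** Let a centered vector have covariance $M$, and let its marginals have sub-Gaussian norms $\lesssim(v^\top Mv)^{1/2}$. The sample second-moment matrix of $N$ copies satisfies $\mathbb E\|\widehat M-M\|\lesssim(\|M\|\operatorname{tr}M/N)^{1/2}+\operatorname{tr}M/N$ (Koltchinskii and Lounici, 2017).

**(F3)** Let $\Gamma$ have independent standard normal entries, and let $U,V\succeq0$. Then $\mathbb E\|V^{1/2}\Gamma U^{1/2}\|^2\lesssim\|V\|\operatorname{tr}U+\|U\|\operatorname{tr}V$. This is Chevet's inequality combined with Gaussian concentration.

**(F4)** Let $E,E'$ be spectral projections of symmetric $A,A'$ for two half-lines at distance $g>0$. Then $\|EE'\|_p\le\|A-A'\|_p/g$ for all $p\ge1$ (Davis and Kahan, 1970).

**(F5)** A polynomial of degree $j$ in symmetric matrices that is invariant under simultaneous orthogonal conjugation is a polynomial in traces of words of length at most $j$ (Procesi, 1976).

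### A.1 Proofs for Section 3

**Proof of Lemma 1.** Write $y=z/|z|$ with $z\sim N(0,\rho)$, and use $|z|^{-2}=\int_0^\infty e^{-t|z|^2}dt$. This gives the formula of Dürre, Tyler and Vogel (2016): $S=f(\rho)$ with
$$f(x)=\int_0^\infty\frac{x}{1+2tx}\det(I+2t\rho)^{-1/2}dt .$$
Since $\operatorname{tr}\rho=1$, the determinant factor is at least $e^{-t}$. Hence $f'\ge c_0$ on $[0,1]$. Also $f'\le\mathbb E|z|^{-2}\le d/\{c(d-2)\}\le3/c$. Thus $S$ and $\rho$ commute and are comparable.

Since $s^\top\Sigma s\ge c$, we have
$$|v^\top y|\le c^{-1/2}|v^\top\Sigma^{1/2}s|,\qquad|y^\top My|\le c^{-1}|s^\top\Sigma^{1/2}M\Sigma^{1/2}s| .$$
The remaining claims follow from the sub-Gaussian bound and the fourth moments of the uniform law on the sphere. ∎

**Proof of Proposition 1.** *Part 1.* The quantity $\nu$ is homogeneous and invariant under transposition. Averaging $b$ independent copies divides it by $\sqrt b$.

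It is also subadditive, even for dependent summands. Suppose $G_i$ certifies $\nu(W_i)\le a_i$, and put $a=\sum a_i$. By Cauchy–Schwarz, $\mathcal V(\sum W_i)\preceq\sum(a/a_i)\mathcal V(G_i)$. The matrix equal to $(a/a_i)G_i$ with probability $a_i/a$ then certifies $\nu(\sum W_i)\le a$.

It suffices to prove $\nu(H_k-\mathbb EH_k)\lesssim1$, because then
$$\nu(\widehat A-A)\lesssim\sum_k(T/k)^{1/3}(k/N)^{1/2}=h\sum_k(k/T)^{1/6}\lesssim h.\tag{5}$$
With $\Pi_0=I$, telescoping gives the martingale decomposition
$$H_k-\mathbb EH_k=\sum_{j=1}^k\Pi_{j-1}(y_jy_j^\top-S)R_j,\qquad R_j=\frac1k\sum_{l=j}^k(I-S)^{l-j}.$$
Let $U=\min(S,1/k)$, defined spectrally. Then $SR_j^2\preceq SR_j\preceq U$, $\|U\|\le1/k$ and $\operatorname{tr}U\le1$. Since each $I-y_jy_j^\top$ is a projection,
$$V:=\sum_{j=1}^k\mathbb E\,\Pi_{j-1}S\Pi_{j-1}^\top=I-\mathbb E\,\Pi_k\Pi_k^\top .$$
Hence $\|V\|\le1$ and $\operatorname{tr}V\le k$. Applying (1) conditionally, with $M=\Pi_{j-1}^\top HR_j$, gives
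$$\mathbb E\langle H_k-\mathbb EH_k,H\rangle^2\lesssim\operatorname{tr}(H^\top VHU)+\sum_j\mathbb E\langle\Pi_{j-1}\rho R_j,H\rangle^2 .$$

The right side equals $\mathbb E\langle G_1+G_2,H\rangle^2$, where
$$G_1=V^{1/2}\Gamma U^{1/2},\qquad G_2=\sum_j\gamma_j\Pi_{j-1}\rho R_j,$$
and the $\gamma_j$ and the entries of $\Gamma$ are new independent standard normal variables. By (F3), $\mathbb E\|G_1\|^2\lesssim1$. Also $\|\mathcal V(G_1)\|_{HS}=\|V\|_F\|U\|_F\le1$. Both $\mathbb E\|G_2\|^2$ and $\|\mathcal V(G_2)\|_{HS}$ are at most $\mathbb E\|G_2\|_F^2\lesssim k\|U\|_F^2\le1$. This proves Part 1.

*Part 2.* Put $\delta_k=\|(S+I/k)^{-1/2}(\widehat S-S)(S+I/k)^{-1/2}\|$. The matrix $S(S+I/k)^{-1}$ has norm at most 1 and trace at most $k$. Lemma 1 and (F2) give $\mathbb E\delta_k\lesssim(k/N)^{1/2}$.

Summing as in (5) and using Markov's inequality, $\sum_k(T/k)^{1/3}\delta_k\le K'h$ with probability at least $1-\eta$. Choose $\kappa$ so that $K'h\le1/2$. On this event, $S+I/k\preceq2(\widehat S+I/k)$ for every $k$.

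For $j<k$ and $x\in[0,1]$, we have $(1-x)^{2j}(x+1/k)\le2/(j+1)$. So for $l\le k$,
$$\|(I-\widehat S)^l-(I-S)^l\|\le\sum_{j=0}^{l-1}\|(I-\widehat S)^j(\widehat S-S)(I-S)^{l-1-j}\|\le\sum_{j=0}^{l-1}\frac{4\delta_k}{\sqrt{(j+1)(l-j)}}\lesssim\delta_k .$$
Thus $\|q_k(\widehat S)-q_k(S)\|\lesssim\delta_k$. Summing over $k$ proves Part 2.

*Part 3.* From $q_k(\lambda)\le\min(1,k\lambda)$ we get $\varphi(\lambda)\lesssim(T\lambda)^{1/3}$. Hence $\|A\|_3^3\lesssim T\le d$.

Each $q_k$ is increasing on $[0,1]$, and $q_k'(\lambda)\ge k/(2e)$ when $k\lambda\le1$. The largest such dyadic $k\le T$ gives
$$\varphi'(\lambda)\gtrsim T(1+T\lambda)^{-2/3}.$$
Integrating, $1+\varphi(\lambda)\gtrsim(1+T\lambda)^{1/3}$. Therefore $(\varphi^{-1})'(x)\lesssim(1+x)^2/T$. Take $\psi=Tf^{-1}\circ\varphi^{-1}$ on $[0,\|A\|]$, extended by constants. ∎

**Proof of Theorem 1.** Write $C=[A,B]$.

*One cut.* Suppose the pair has dimension $k$, and each of its two spectra lies in an interval of length $a$. Let $0<w\le a$. We claim that, for some $t$ in the middle third of the interval for $A$, the projection $P=\mathbb I(A\le t)$ satisfies
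$$\|PB(I-P)\|_1\le6kw+3a^{-1}\log(a/w)\|C\|_1.\tag{6}$$

Subtract a scalar from $B$ so that $\|B\|\le a$. Put $P_-=\mathbb I(A<t-w)$ and $P_+=\mathbb I(A>t+w)$. Then
$$\|PB(I-P)-P_-BP_+\|_1\le a\operatorname{rank}\mathbb I(|A-t|\le w).$$
In an eigenbasis of $A$ we have $C_{ij}=(a_i-a_j)B_{ij}$. It follows that
$$P_-BP_+=-\int_0^\infty e^{-s|A-t|}P_-CP_+e^{-s|A-t|}\,ds .$$
Insert a singular value decomposition $C=\sum_j\sigma_ju_jv_j^\top$ and use $\|uv^\top\|_1\le(|u|^2+|v|^2)/2$. With $g(x)=|x|^{-1}\mathbb I(|x|>w)$, this gives
$$\|P_-BP_+\|_1\le\tfrac14\sum_j\sigma_j\{u_j^\top g(A-t)u_j+v_j^\top g(A-t)v_j\}.$$
For $t$ uniform on the middle third, $\mathbb P(|a_i-t|\le w)\le6w/a$ and $\mathbb Eg(a_i-t)\le6a^{-1}\log(a/w)$. Averaging proves (6).

Now delete the two off-diagonal blocks of $B$. Since $P$ commutes with $A$, the commutator of each remaining block is the corresponding diagonal block of $C$. So the total trace norm of the commutator does not increase.

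*Iteration.* Assume $\delta=\|C\|_1/d>0$, and put $\ell_j=(3/2)^j\sqrt\delta$. Start at an index $j$ for which both spectra fit in intervals of length $\ell_j$.

At stage $j\ge1$, cut every current block along its first matrix. Then cut every resulting block along its second matrix. Use $a=\ell_j$ and $w=\delta/\ell_j$ in each cut. Compression does not enlarge the convex hull of a spectrum, so all block spectra now fit in intervals of length $\ell_{j-1}$.

Summing (6) over the blocks, the changes at stage $j$ have trace norm $\lesssim d\delta(1+j)/\ell_j$. Their operator norm is at most $\ell_j$. Their $p$-norm is therefore
$$\lesssim\{d\delta(1+j)\ell_j^{p-2}\}^{1/p}=d^{1/p}\sqrt\delta\,\{(1+j)(3/2)^{j(p-2)}\}^{1/p}.$$
This is summable in $j$ because $p<2$.

After stage 1, replace each block of each matrix by one of its eigenvalues times the identity. This costs at most $2d^{1/p}\sqrt\delta$ and produces a commuting pair. No step increases an operator norm. ∎

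**Proof of Proposition 2.** Put $\omega=\|[A,B]\|_F$, $p=16/15$ and $d_j=64Kd\,8^{-j}$. Any compression of $A$ or $B$ has at most $d_j$ eigenvalues of modulus above $2^{j-2}$.

We construct nested subspaces $V_j$, starting from $V_J=\mathbb R^d$ for a large $J$. The compressions $A_j,B_j$ to $V_j$ will have norms at most $2^j$. Their commutator will be the compression of $[A,B]$.

Given $V_j$ with $j\ge1$, let $t$ be uniform on $[2^{j-2},2^{j-1}]$ and put $P=\mathbb I(|A_j|>t)$. In an eigenbasis of $A_j$, Cauchy–Schwarz gives
$$\mathbb E\|PB_j(I-P)\|_F^2\le2^{2-j}\sum_{i:|a_i|>2^{j-2}}\sum_l|a_i-a_l|(B_j)_{il}^2\le4\omega\sqrt{d_j}.$$
Fix a value of $t$ that satisfies this bound, and delete the off-diagonal blocks of $B_j$. The change has rank at most $2d_j$, so its $p$-norm is $\lesssim d_j^{1/p-1/4}\sqrt\omega$. On the range of $I-P$, make the same cut with the two matrices interchanged. Call the remaining subspace $V_{j-1}$. It has the required properties.

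The two detached blocks have dimension at most $d_j$. Their commutators have trace norm at most $\omega\sqrt{d_j}$. By Theorem 1, each can be made commuting at a cost $\lesssim d_j^{1/p-1/4}\sqrt\omega$ in $p$-norm.

All these matrices have spectrum in $[-2^j,2^j]$, where $\psi_r$ has Lipschitz constant $\lesssim4^j$. Write $D_j=D(\psi_1(A_j),\psi_2(B_j))$. By (F1) and $\|\cdot\|_1\le d^{1-1/p}\|\cdot\|_p$,
$$D_j-D_{j-1}\lesssim4^jd^{1-1/p}d_j^{1/p-1/4}\sqrt\omega\lesssim2^{-j/16}d^{3/4}\sqrt\omega .$$
Theorem 1 and (F1) also give $D_0\lesssim d^{3/4}\sqrt\omega$. Summing proves (2).

For (3), write $\psi_1=\psi_1(0)+\sum_{j\ge0}g_j$ with $g_j(0)=0$. Here $g_0'$ is $\psi_1'$ restricted to $|x|<1$. For $j\ge1$, $g_j'$ is $\psi_1'$ restricted to $2^{j-1}\le|x|<2^j$. The matrix $g_j(A)-g_j(\widetilde A)$ has rank $\lesssim d8^{-j}$, so it vanishes unless $8^j\lesssim d$. Its Frobenius norm is $\lesssim4^j\|A-\widetilde A\|_F$. Its trace norm is thus $\lesssim\sqrt d\,2^{j/2}\|A-\widetilde A\|_F$. Summing proves (3). ∎

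### A.2 Proofs for Sections 4.1 and 4.2

**Proof of Proposition 3.** The operators $\operatorname{ad}_{A_0}$ and $\operatorname{ad}_{B_0}$ are self-adjoint. Hence $\|\mathcal K^{1/2}\|\le1/h$ and $\|\mathcal K^{1/2}\operatorname{ad}_{A_0}\|\le1$. It follows that $\|\mathcal K^{1/2}\operatorname{ad}_A\|\le1+2K$, and the same holds for $B$.

Let $W,W'$ be the errors of $\widehat A_i,\widehat B_i$, and put $C=[A,B]$. Then
$$\zeta_i:=\mathcal K^{1/2}([\widehat A_i,\widehat B_i]-C)=\mathcal K^{1/2}(\operatorname{ad}_AW'-\operatorname{ad}_BW+[W,W']).$$
The three terms are centered and uncorrelated.

Take independent dominating matrices $G,G'$ as in the definition of $\nu$. Replacing one factor at a time gives
$$\mathcal V([W,W'])\preceq\mathcal V([G,G'])=\mathbb E\operatorname{ad}_G\mathcal V(G')\operatorname{ad}_G^* .$$
The right side has Hilbert–Schmidt norm at most $4\,\mathbb E\|G\|^2\|\mathcal V(G')\|_{HS}\lesssim h^4$. This norm is monotone on positive operators, so $\|\mathcal V(\zeta_i)\|_{HS}\lesssim h^2$. Since $Q=\langle\mathcal K^{1/2}C+\zeta_1,\mathcal K^{1/2}C+\zeta_2\rangle$, independence gives the mean and the variance bound.

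Next let $M=\mathcal KC$, which is antisymmetric. Then $Y=[A_0,M]$ and $X=-[B_0,M]$ are symmetric, and
$$C=[A_0,Y]+[X,B_0]+h^2M,\qquad F=\|X\|_F^2+\|Y\|_F^2+h^2\|M\|_F^2 .$$
Consequently
$$[A-X,B-Y]=h^2M+[A_0-A,Y]+[X,B_0-B]+[X,Y].$$
Its Frobenius norm is at most $(1+4K)h\sqrt F+F$. ∎

**Proof of Theorem 2.** Put $A=\varphi(S_1)$ and $B=\varphi(S_2)$. Apply Proposition 1 with $\eta=\alpha/8$. Condition on fold 0 and on both pilots being accurate. The latter event has probability at least $1-\alpha/4$.

Under $\mathbb H_0$, the matrices $A$ and $B$ commute, so $F=0$. The conditional rejection probability is then $\lesssim\tau^{-2}$. If $F\ge2\tau h^2$ and $\tau\ge1$, the conditional acceptance probability is $\lesssim\tau^{-1}$. Fix $\tau$ so that both are at most $\alpha/4$.

It remains to bound $\Delta$ when $F<2\tau h^2$. Proposition 3 then gives $X,Y$ with
$$\|X\|_F+\|Y\|_F\lesssim h\le1,\qquad\|[A-X,B-Y]\|_F\lesssim h^2 .$$
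Let $\psi_1,\psi_2$ be the functions from Proposition 1(3). Apply (2) to $(A-X,B-Y)$ and (3) to the two perturbations. This yields
$$\Delta=\frac{D(\psi_1(A),\psi_2(B))}T\lesssim\frac{d^{3/4}h}T=\frac{d^{3/4}}{\sqrt{NT}}\asymp\frac{d^{1/4}}{\sqrt n}+\frac{d^{3/4}}n .$$
For large $K$, this case cannot occur under $\mathbb H_1(\varepsilon)$. ∎

**Proof of Theorem 3.** By Theorem 2 we may assume that $n\le d$, and that $n$ and $d$ exceed suitable constants.

*Step 1.* Let $P_r$ project onto the eigenvectors of $\Sigma_r$ with eigenvalues above $1/c$. By Lemma 1, the corresponding eigenvalues of $S_r$ are at least $c_0c$. The others are at most $3/(c^2d)\le c_0c/4$.

Since $\mathbb E\|\widehat S_r-S_r\|_F^2\le1/N$, (F4) shows that, with probability at least $1-\alpha/4$,
$$\|\widehat S_r-S_r\|_F+\|\widehat P_r-P_r\|_F\lesssim n^{-1/2},\qquad r=1,2.$$
Condition on fold 0 and this event. Then $q\le2m$.

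Under $\mathbb H_0$, the projections $P_1,P_2$ commute, so $P_1+P_2$ has spectrum in $\{0,1,2\}$. By (F4), $\widehat P$ is within $O(n^{-1/2})$ in Frobenius norm of the projection onto the sum of their ranges. Hence Step 1 does not reject if $\tau_1$ is large.

From now on, under either hypothesis, suppose that Step 1 does not reject. By Lemma 1 and (F1),
$$\|\widehat P^\perp P_r\|\lesssim n^{-1/2},\qquad\|\widehat P^\perp\Sigma_r\|\lesssim dn^{-1/2},\qquad\|[\Sigma_1,\Sigma_2]\|_F\lesssim d^2n^{-1/2}.\tag{7}$$

*The law in Step 2.* Let $\Omega_r^\circ$ be the compression of $\Sigma_r^{-1}$ to $\ker\widehat P$. Its inverse $\Sigma_r^\circ$ is a Schur complement of $\Sigma_r$. Since $c(I-P_r)\preceq\Sigma_r^{-1}\preceq I/c$, (7) places the spectrum of $\Sigma_r^\circ$ in $[c,2/c]$.

A span is unchanged when its vectors are rescaled. We may therefore replace the signs by $z_i\sim N(0,\Sigma_r)$. Write $\widehat P^\perp z_i=L\widehat Pz_i+e_i$, where $e_i\sim N(0,\Sigma_r^\circ)$ is independent of $\widehat Pz_i$. Choose a unit vector $a$, depending only on the vectors $\widehat Pz_i$, with $\sum_{i\le q+1}a_i\widehat Pz_i=0$. Then
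$$\sum_i a_iz_i=\sum_i a_ie_i\sim N(0,\Sigma_r^\circ).$$
So $y^\circ$ is, up to sign, a spatial sign with shape proportional to $\Sigma_r^\circ$.

Let $A^\circ,B^\circ$ be the means of the Step 2 estimates. By Lemma 1 in dimension $d-q$, they are bounded, bi-Lipschitz functions of $\Sigma_1^\circ,\Sigma_2^\circ$. By (1), the errors are dominated by a constant multiple of $n^{-1/2}(\Gamma+\gamma\Sigma_r^\circ)$, with $\gamma$ an independent standard normal variable. Hence they satisfy $\nu\lesssim(d/n)^{1/2}\asymp h$. Since $h\ge1$, the zero pilots are accurate enough. Proposition 3 therefore applies, with $F=\|[A^\circ,B^\circ]\|_F^2/h^2$.

*Size.* Under $\mathbb H_0$,
$$[\Omega_1^\circ,\Omega_2^\circ]=\widehat P^\perp(\Sigma_2^{-1}\widehat P\Sigma_1^{-1}-\Sigma_1^{-1}\widehat P\Sigma_2^{-1})\widehat P^\perp .$$
This matrix has bounded rank and bounded norm. By (F1), $F\lesssim1\le h^2$. For large $\tau$, the conditional rejection probability is at most $\alpha/4$.

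*Power.* As before, it suffices to bound $\Delta$ when $F<2\tau h^2$. In that case $\|[\Sigma_1^\circ,\Sigma_2^\circ]\|_F\lesssim d/n$. Theorem 1 with $p=1$ gives
$$D(\Sigma_1^\circ,\Sigma_2^\circ)\lesssim d^{5/4}n^{-1/2}.$$

The blocks $\widehat P\Sigma_r\widehat P$ have dimension at most $2m$. By (7), their commutator has norm $\lesssim d^2n^{-1/2}$. By Theorem 1, they are within $O(dn^{-1/4})$ of a commuting pair.

Finally, $\Sigma_r-(\widehat P\Sigma_r\widehat P\oplus\Sigma_r^\circ)$ is a sum of three matrices of rank at most $q$. Two are the off-diagonal blocks of $\Sigma_r$. The third lies between $0$ and $\widehat P^\perp\Sigma_r\widehat P^\perp$. By (7), each has norm $\lesssim dn^{-1/2}$.

Altogether $\Delta\lesssim d^{1/4}n^{-1/2}+n^{-1/4}\lesssim d^{1/4}n^{-1/2}$, because $n\le d$. ∎

### A.3 Proof for Section 4.3

The upper bounds in Theorem 4 follow from Theorems 2 and 3 and from $\Delta\le4$. We prove the lower bounds.

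*Construction.* Let $Z=\operatorname{diag}(1,-1)$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Consider the pairs of $4\times4$ matrices
$$\theta^0=(Z\otimes I_2,\ I_2\otimes Z),\qquad\theta^1=(Z\otimes I_2,\ X\otimes I_2).$$
The first commutes and the second anticommutes. In both pairs, each matrix squares to $I$, and both matrices and their product are traceless. So all words of length at most three have the same trace in the two pairs.

Let $L=\lfloor d/8\rfloor$ and $0<\epsilon\le1/4$. Let $O$ be a Haar orthogonal matrix, common to both groups. Under prior $i\in\{0,1\}$, the data are centered Gaussian with covariances
$$\Sigma_r=a\,O\big\{(I_4+\epsilon\theta_r^i)^{\oplus L}\oplus bI_k\oplus I_{d-4L-k}\big\}O^\top,$$
where $a$ makes the trace equal to $d$. We use two choices:

- Case I: $k=\lfloor d/2\rfloor$ and $b=1$.
- Case II: $k=128n$ and $b=d/k$, provided that $128n\le d/2$.

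In both cases, $a\in[1/2,1]$ does not depend on $i$ or $r$. The shapes lie in $\mathcal F(m,c)$ in Case I, and in $\mathcal S(c)$ in Case II. Prior 0 is supported on $\mathbb H_0$.

*Separation under prior 1.* Put $A=\Sigma_1/a$ and $B=\Sigma_2/a$. Their spectra lie in $[3/4,5/4]\cup[2,\infty)$. Work in a joint eigenbasis of a nearest commuting pair, and let $A',B'$ be the diagonal parts of $A,B$. Taking the diagonal contracts both the trace norm and the operator norm. Hence
$$\|A-A'\|_1+\|B-B'\|_1\le2D(A,B).$$

Let $g(x)=(x-1)\mathbb I(x\le3/2)$, $E=\mathbb I(A\ge2)$ and $E'=\mathbb I(A'>3/2)$. Then
$$g(A)-g(A')=(I-E)(A-A')(I-E')+g(A)(I-E)E'-E(I-E')g(A').$$
Here $\|g(A)\|\le1/4$ and $\|g(A')\|\le1/2$. By (F4), the right side has trace norm at most $3\|A-A'\|_1$. So the off-diagonal part of $g(A)$ has trace norm at most $6\|A-A'\|_1$. The same holds for $B$.

The matrices $g(A),g(B)$ have norm $\epsilon$, and their diagonal parts commute. Therefore
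$$8L\epsilon^2=\|[g(A),g(B)]\|_1\le2\epsilon\cdot12\,D(A,B).$$
Since $L\ge d/16$, this gives $\Delta\ge\epsilon/96$.

*Replacing one block.* Following Lindeberg's method, we change the $L$ blocks from $\theta^0$ to $\theta^1$ one at a time. For one replacement, insert an independent Haar rotation of the $k+4$ coordinates formed by that block and $bI_k$. This leaves both mixtures unchanged.

Now reveal $O$. The other coordinates are independent of these $k+4$ and have the same law on both sides. After rescaling, it remains to compare two mixtures in dimension $k+4$ with covariances $I+V\vartheta_r^i(t)V^\top$. Here $V$ is a uniform orthonormal 4-frame, and
$$\vartheta_r^i(t)=(b^{-1}-1)I_4+t\theta_r^i,\qquad\text{evaluated at }t=\epsilon/b .$$

Let $\Lambda_t^i$ be the likelihood ratio of this mixture with respect to standard Gaussian data. For $|t|\le\epsilon/b$, we have $\|\vartheta_r^i(t)\|<1$. So $t\mapsto\Lambda_t^i$ is smooth with values in $L^2$ of the standard Gaussian law.

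For fixed data, the likelihood ratio is a smooth function of $t\theta^i$ that is invariant under simultaneous orthogonal conjugation. By (F5), its derivatives in $t$ of orders zero to three agree at $t=0$ for $i=0$ and $i=1$. Apply Taylor's formula and sum over the replacements. The total variation distance between the two full mixtures then satisfies
$$\mathrm{TV}\lesssim d\,(\epsilon/b)^4\max_i\sup_{0\le t\le\epsilon/b}\|\partial_t^4\Lambda_t^i\|_{L^2}.\tag{8}$$

*The fourth derivative.* Drop the index $i$. A Gaussian integral gives $\langle\Lambda_t,\Lambda_u\rangle_{L^2}=\mathbb EJ(t,u)$, where
$$J(t,u)=\prod_{r=1}^2\det\{I-\vartheta_r(t)M\vartheta_r(u)M^\top\}^{-n/2}$$
and $M$ is a $4\times4$ corner of a Haar matrix of order $k+4$. Thus $\|\partial_t^4\Lambda_t\|_{L^2}^2=\mathbb E\,\partial_t^4\partial_u^4J$, evaluated at $u=t$.

Put $\beta=\|M\|^2$. The moments of the entries of $M$ give $\mathbb E\beta^8\lesssim k^{-8}$. Also $1-\beta\ge\det(I-M^\top M)$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}((k+1-j)/2,2)$ variables, $j=1,\dots,4$. A $\mathrm{Beta}(v,2)$ variable has moment of order $-s$ equal to $v(v+1)/\{(v-s)(v+1-s)\}$. Since $k\ge8$, it follows that
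$$\mathbb E(1-\beta)^{-s}\le4^4\qquad\text{for }0\le s\le k/8.\tag{9}$$

Fix $M$. Suppose that $\|\vartheta_r(t)\|\|\vartheta_r(u)\|\beta\le x<1$ on a complex polydisc of radius $\varrho$ around the real point of evaluation. Then $J$ is holomorphic there, and $|J|\le(1-x)^{-4n}$. Cauchy's estimate gives, at the center,
$$|\partial_t^4\partial_u^4J|\lesssim\varrho^{-8}(1-x)^{-4n}.\tag{10}$$

*Case I.* Take $\varrho=(16n\beta)^{-1/2}$ and $x=2\epsilon^2\beta+1/(8n)\le1/4$. The right side of (10) is
$$\lesssim(n\beta)^4e^{16n\epsilon^2\beta}\le(n\beta)^4(1-\beta)^{-16n\epsilon^2}.$$
If $32n\epsilon^2\le k/8$, then (9) and Cauchy–Schwarz bound its mean by a constant times $(n/k)^4$. By (8),
$$\mathrm{TV}\lesssim\epsilon^4n^2/d .$$
Choose $\epsilon=c_1\min(1,d^{1/4}n^{-1/2})$, with $c_1$ small and depending only on $\alpha$. The side condition then holds, and $\mathrm{TV}\le(1-\alpha)/2$.

*Case II.* Take $\varrho=(1-\beta)/8$ and $x=(1+3\varrho)\beta$. Then $1-x\ge(1-\beta)^2$, so the right side of (10) is $\lesssim(1-\beta)^{-16n}$. By (9) its mean is bounded. Hence
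$$\mathrm{TV}\lesssim d(\epsilon k/d)^4\asymp\epsilon^4n^4/d^3 .$$
With $\epsilon=c_1\min(1,d^{3/4}/n)$ and $c_1$ small, again $\mathrm{TV}\le(1-\alpha)/2$.

In each case, every test has risk at least $1-\mathrm{TV}>\alpha$ at separation $\epsilon/96$. Case I proves the lower bound for $\mathcal F(m,c)$. It also suffices for $\mathcal S(c)$ when $128n>d/2$, since then $d^{3/4}/n\lesssim d^{1/4}n^{-1/2}$. Otherwise we take the larger of the two bounds. ∎
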